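# Server Allocation with Delayed State Observation: A Horizon-Independent Separation Condition for the Optimality of an Index Policy

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the allocation of one server to $N$ queues with convex holding costs when backlogs are reported one slot late. Ehsan and Liu proved that it is optimal to serve the queue with the largest myopic index if that index exceeds the others by a sufficient factor. Their factor generally diverges as the horizon grows and the discount factor tends to one. We replace it by a fixed number of packets. Suppose that every $N-1$ queues have total load below one, and that costs and arrivals meet a growth condition, as power costs with light-tailed arrivals do. Then there is an integer $K$ such that it is optimal to serve a queue with at least $K$ known packets whenever its index remains the largest after $K$ packets are added to each other queue. The same $K$ works for all horizons, discount factors and cost weights, and the load condition cannot be relaxed. For two queues with arbitrary non-decreasing convex costs, we give an explicit index threshold for serving a queue known to be nonempty. Over an infinite discounted horizon this threshold is the best possible when the other queue is also known to be nonempty.

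*Index Terms*—Optimal server allocation, index policy, delayed state observation, convex holding cost, interchange argument, sufficient separation.

## I. INTRODUCTION

A scheduler on a link with long propagation delay has to work from old reports. It knows which packets were left waiting in the last slot, but not which have arrived since. We consider $N$ queues that share such a link, each with its own arrival distribution and convex holding cost. A simple rule gives queue $k$ an *index* $I_k(d_k)$, the expected one-step saving from serving it when its known backlog is $d_k$, and serves the largest index. We ask how far an optimal decision can be from this rule.

With linear costs and current information, the $c\mu$ rule is optimal, as can be shown by interchanging services [2]. Lott and Teneketzis [3] proved that with random connectivity an index rule is optimal when the indices are well separated. For convex costs, the generalized $c\mu$ rule is asymptotically optimal in heavy traffic [4], [5], while Bispo [6] showed that the exact optimum depends on the individual loads. Whittle's relaxation [7] gives load-dependent index heuristics [8]–[10]. For two classes with age-dependent costs, one of them constant, the best non-decreasing index policy was recently found in [11]. These results on nonlinear costs do not bound the distance between the index rule and an exactly optimal policy.

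The delayed model was studied by Ehsan and Liu. They treated linear costs and Bernoulli arrivals in [12], and the threshold structure for two queues in [13]. Their paper [1] covers general arrivals and convex costs and, to our knowledge, contains the strongest existing conditions for optimality of the index policy in this model. Over an infinite horizon with discount factor $\beta$, its index conditions for serving queue $i$ require at least
$$I_i(d_i)\ \ge\ \frac{1-\beta q_i}{1-\beta}\,I_j(d_j)\qquad\text{for all }j\ne i,\tag{1}$$
where $q_i$ is the probability that queue $i$ receives a packet in a slot. For quadratic costs and $q_i<1$, this leaves a cone of states undecided, and the cone fills the interior of the state space as $\beta\to1$. The structure of the optimal policy there is left open in [1].

We obtain three results.

1. Under a load condition and a growth condition, (1) can be replaced by $I_i(d_i)\ge I_j(d_j+K)$, provided $d_i\ge K$. The constant $K$ does not depend on the horizon, the discount factor or the cost weights (Theorem 1). For quadratic costs the undecided cone becomes a strip of fixed width.
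2. The load condition, that every $N-1$ queues have total load below one, holds in every stable system and in some overloaded ones. For non-constant arrivals with finite fourth moments, no such $K$ exists in general when it fails, even with equality (Theorem 4).
3. For two queues, neither condition is needed. It is optimal to serve a nonempty queue whose index reaches an explicit threshold determined by the other queue (Theorem 2). Over an infinite horizon, with the other queue nonempty, that threshold cannot be lowered (Theorem 3). It determines an optimal action in the Poisson example of [1] at every state but the origin.

The method of [1] bounds the values of a packet in queues $i$ and $j$ separately, over the whole horizon. We compare the two packets only until an optimal policy first serves $i$. The main step is an induction showing that this wait has a bound independent of the horizon.

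Section II states the model. Section III proves the sufficient conditions and Section IV their tightness. Section V gives applications, and Section VI concludes. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

### A. Problem Formulation

We use the model of [1], with one slot per frame and $N\ge2$ queues. Steps are counted from the current decision. The state $\mathbf x(t)\in\mathbb Z_+^N$ is the backlog that the server knows to be present, and $\mathbf x(0)=\mathbf d$. We call queue $k$ *empty* if $x_k=0$, although it may hold unreported packets.

At step $t$ the server selects a queue $u(t)$. It knows the arrival vectors $\mathbf a(0),\dots,\mathbf a(t-1)$, but not $\mathbf a(t)$. With $\mathbf e_k$ the $k$th unit vector,
$$\mathbf y(t)=\mathbf x(t)-\mathbf e_{u(t)},\qquad \mathbf x(t+1)=[\mathbf y(t)+\mathbf a(t)]^+ .$$
Holding $b$ packets in queue $k$ costs $c_k(b)$ per slot. Let $a_k$ denote a generic number of arrivals to queue $k$, and put
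$$\hat c_k(x)=E\,c_k(x+a_k),\qquad g_k(y)=E\,\hat c_k([y+a_k]^+).$$
With $n$ decisions remaining, the part of the cost that the server can influence is
$$E\sum_{t=0}^{n-1}\beta^t\sum_k \hat c_k(x_k(t+1))=E\sum_{t=0}^{n-1}\beta^t\sum_k g_k(y_k(t)).\tag{2}$$
We allow $0<\beta\le1$ when $n<\infty$, and $0<\beta<1$ when $n=\infty$.

Let $Q_n(\mathbf d,k)$ be the minimum of (2) over policies with $u(0)=k$. Serving $k$ is *optimal* if $k$ minimizes $Q_n(\mathbf d,\cdot)$. The index of [1] is
$$I_k(x)=g_k(x)-g_k(x-1),\qquad x\ge0 .$$

### B. Notations

We write $\lambda_k=Ea_k$, $\rho=\sum_k\lambda_k$ and $\rho_{-i}=\rho-\lambda_i$. The cumulative arrivals are $A_k(t)=a_k(0)+\dots+a_k(t-1)$. The number of steps among $0,\dots,t$ allocated to queue $k$ is $B_k(t)$. For a function $f$ we write $\Delta f(x)=f(x)-f(x-1)$.

A *leader* at a state is a nonempty queue whose index is largest among the nonempty queues.

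### C. Assumptions

The first assumption is in force throughout.

*Assumption 1:* Each $c_k$ is non-negative, non-decreasing and convex. Arrivals are independent across queues and i.i.d. over time, with finite means. From every state, the expected cost of never serving is finite over the horizon considered.

It follows that $I_k$ is non-negative and non-decreasing. The cost of never serving bounds the tail of (2) uniformly over policies, so $Q_n\to Q_\infty$ in the infinite-horizon case. It therefore suffices to prove weak inequalities between values of $Q_n$ for finite $n$.

The other two assumptions are used only where stated.

*Assumption 2 (load):* $\rho_{-i}<1$ for every $i$.

Under Assumption 2, fix $\delta\in(0,1)$ and $\phi_k>\lambda_k$ such that $\sum_{k\ne i}\phi_k\le1-\delta$ for every $i$. Define the almost surely finite variables
$$S_k=\sup_{t\ge0}\,(A_k(t)-\phi_kt),\qquad R=\frac{N+\sum_kS_k}{\delta},\qquad Z=\lceil 2R\rceil .$$

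*Assumption 3 (growth):* There are an integer $h\ge1$ and a non-decreasing function $G\ge0$ with $E[ZG(Z)]<\infty$ such that, for all $k$, $x\ge h$ and $l\ge0$,
$$I_k(x+l)-I_k(x)\le G(l)\,[I_k(x)-I_k(x-h)].\tag{3}$$

*Lemma 1:* Given Assumption 2, Assumption 3 holds in each of the following cases.

i) $c_k(b)=\gamma_kb^{p_k}$ with $\gamma_k>0$ and $p_k\ge1$, and all arrivals have a finite moment of order $p+1$, where $p=\max(2,p_1,\dots,p_N)$.

ii) For each $k$, the ratio $\Delta\hat c_k(x+1)/\Delta\hat c_k(x)$ is defined and non-increasing for large $x$ and tends to one, and all arrivals have a finite exponential moment.

The proof is in Appendix A. The cost condition in case ii) is Assumption 2 of [1], for the class of costs singled out there by $\hat\alpha_k\to0$.

## III. SUFFICIENT CONDITIONS ON OPTIMALITY

### A. Comparing Two Allocations

Suppose that a policy begins by serving $j$, and that we serve $i$ instead. We then have one packet fewer in $i$ and at most one more in $j$. Whenever the original policy serves another queue, we may pass the extra packet to that queue. When it serves $i$, we may cancel the discrepancy. This is a version of the interchange argument of [2], in which a marker $\kappa(t)$ records where the extra packet is.

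*Lemma 2:* Let $n<\infty$, $d_i\ge1$ and $j\ne i$. Consider a policy that serves $j$ first and acts optimally afterwards. Let $\tau$ be the first step at which it serves $i$, with $\tau=n$ if there is none. For $t<\tau$, let $\kappa(t)$ be determined by the information at step $t$, with $\kappa(0)=j$ and $\kappa(t)\in\{\kappa(t-1),u(t)\}$. Then
$$Q_n(\mathbf d,i)-Q_n(\mathbf d,j)\le E\sum_{t<\tau}\beta^t\Big[I_{\kappa(t)}\big(y_{\kappa(t)}(t)+1\big)-I_i(d_i)\Big].\tag{4}$$

The proof is in Appendix B.

### B. Separation by a Fixed Number of Packets

Let Assumptions 2 and 3 hold. Choose an integer $w\ge h$ with
$$E\big[ZG(Z)\mathbf 1\{Z>w\}\big]\le\tfrac12\min_k\phi_k,\tag{5}$$
and set
$$K=\lceil Nw/\delta\rceil,\qquad \nu_0=\max_kI_k(K).\tag{6}$$
Neither constant involves $n$ or $\beta$. Multiplying each $c_k$ by its own positive weight preserves (3), and so leaves $K$ unchanged.

The induction needs a condition more flexible than the one in the final theorem. For a level $\nu\ge\nu_0$, put
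$$m_k(\nu)=\sup\{m\in\mathbb Z_+:I_k(m)\le\nu\},\qquad z_k(\mathbf x,\nu)=m_k(\nu)-w-x_k .$$
Here $K\le m_k(\nu)\le\infty$. The quantity $z_k$ is the room left in queue $k$ below level $\nu$, less a reserve of $w$ packets. Define
$$F_i(s;\mathbf x,\nu)=\sum_{k\ne i}[\phi_ks-z_k(\mathbf x,\nu)]^+-s,\qquad s\ge0,$$
where terms with $z_k=\infty$ are zero. This function is continuous and piecewise linear, is non-negative at zero, and has slopes at most $-\delta$. It therefore has a unique zero, denoted $\theta_i(\mathbf x,\nu)$.

If arrivals were fluid at rates $\phi_k$, then $\theta_i$ would be the time needed to restore the reserves of all queues other than $i$. The next definition asks that queue $j$ be able to wait that long.

*Definition 1:* Queue $i$ *displaces* queue $j\ne i$ at $\mathbf x$ if $x_i\ge1$ and there is a level $\nu$ with $\nu_0\le\nu\le I_i(x_i)$ such that
$$z_j(\mathbf x,\nu)\ge\phi_j\,\theta_i(\mathbf x,\nu).$$

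*Lemma 3:* Let $i$ be a leader at $\mathbf x$ with $I_i(x_i)\ge\nu_0$. Then $i$ displaces every $j\ne i$ with $I_j(x_j+K)\le I_i(x_i)$. In particular, it displaces every empty queue.

*Proof:* Take $\nu=I_i(x_i)$. Every queue has $m_k(\nu)\ge x_k$, so $z_k\ge-w$. Hence $F_i(s;\mathbf x,\nu)\le(N-1)w-\delta s$, and $\theta_i\le(N-1)w/\delta$. For $j$ as stated,
$$z_j\ge K-w\ge(N-1)w/\delta\ge\phi_j\theta_i .$$
An empty queue qualifies because $I_j(K)\le\nu_0$. ∎

*Lemma 4:* Under Assumptions 2 and 3, if $i$ displaces $j$ at $\mathbf d$, then $Q_n(\mathbf d,i)\le Q_n(\mathbf d,j)$ for every horizon and discount factor.

The proof is in Appendix C. It uses the induction hypothesis twice: an optimal policy need not waste slots on empty queues before serving $i$, and it need not serve queues that $i$ displaces. Together these facts force it to reach $i$ soon. Our main result follows.

*Theorem 1:* Let Assumptions 2 and 3 hold, and let $K$ and $\nu_0$ be given by (6). The following statements hold for every horizon and discount factor.

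i) If $i$ is a leader at $\mathbf d$ and $I_i(d_i)\ge\nu_0$, then serving $i$ is at least as good as serving any $j$ with $I_j(d_j+K)\le I_i(d_i)$.

ii) It is optimal to serve $i$ if
$$d_i\ge K\qquad\text{and}\qquad I_i(d_i)\ge I_j(d_j+K)\quad\text{for all }j\ne i.\tag{7}$$

*Proof:* Part i) follows from Lemmas 3 and 4. Under (7), queue $i$ is a leader and $I_i(d_i)\ge I_k(K)$ for every $k$. Part i) then applies to every $j\ne i$. ∎

Part i) is informative even when several queues are nearly tied for the largest index. It gives the following description of an optimal policy on the whole state space.

*Corollary 1:* Let Assumptions 2 and 3 hold, and let every $I_k$ be unbounded. There is an integer $K'$, independent of $n$ and $\beta$, such that at every state $\mathbf d$ some optimal action $j$ satisfies
$$I_j(d_j+K')\ge\max_kI_k(d_k).$$

*Proof:* Choose $K'\ge K$ with $I_k(K')\ge\nu_0$ for all $k$. If the maximum is at most $\nu_0$, every $j$ qualifies. Otherwise the maximum is attained by a leader $i$. If an optimal action fails the inequality, then $i$ is also optimal by Theorem 1. ∎

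### C. Calculating Explicit Thresholds

The constant in (6) is conservative. We now derive thresholds that can be computed from single-queue recursions. For $\mu\ge0$, let
$$L_k^\mu(0)=0,\qquad L_k^\mu(t+1)=[L_k^\mu(t)+a_k(t)-\mu]^+ .$$
Then $L_k^\mu(t)\ge A_k(t)-\mu t$, and $L_k^0=A_k$.

For $\beta<1$, let $\zeta$ be independent of the arrivals, with $P(\zeta=t)=(1-\beta)\beta^t$ for $t\ge0$. Any vector $\mathbf L(t)$ of the above processes is stochastically non-decreasing in $t$. Thus $Ef(\mathbf L(\zeta))$ is non-decreasing in $\beta$ when $f$ is non-decreasing. For $\beta=1$ we interpret this expectation as its limit, which may be infinite.

*Lemma 5:* Let $f\ge0$ be non-decreasing, and let $\nu$ be a real number with $\nu\ge Ef(\mathbf L(\zeta))$. For every bounded stopping time $\tau$,
$$E\sum_{t<\tau}\beta^t[f(\mathbf L(t))-\nu]\le0 .$$

*Proof:* Let $\beta<1$ and $\bar f=Ef(\mathbf L(\zeta))$. Resetting $\mathbf L$ to zero at $\tau$ can only lower its later values. Hence
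$$\frac{\bar f}{1-\beta}\ge E\sum_{t<\tau}\beta^tf(\mathbf L(t))+E[\beta^\tau]\frac{\bar f}{1-\beta}.$$
Rearranging gives the claim. For $\beta=1$, pass to the limit. ∎

*Theorem 2:* Let $d_i\ge1$. For every horizon, each of the following conditions implies that it is optimal to serve $i$.

i) For all $j\ne i$, $\;I_i(d_i)\ge E\,I_j(\max(d_j,1)+A_j(\zeta))$.

ii) There are two queues, $i$ and $j$, and
$$I_i(d_i)\ge W_j(d_j):=E\,I_j\big(d_j+L_j^1(\zeta)\big).\tag{8}$$

iii) Assumptions 2 and 3 hold, $I_i(d_i)\ge\nu_0$, and for some $\mu_k>0$ with $\sum_{k\ne i}\mu_k=1$,
$$I_i(d_i)\ge E\max_{k\ne i}I_k\big(d_k+\lceil L_k^{\mu_k}(\zeta)\rceil\big).\tag{9}$$

*Proof:* In each case we take $n<\infty$, bound the marked queue in (4), and apply Lemma 5 with $\nu=I_i(d_i)$.

For i), keep the marker at $j$. Since $j$ is served at step zero, $y_j(t)+1\le\max(d_j,1)+A_j(t)$.

For ii), again keep the marker at $j$. Every step before $\tau$ is allocated to $j$, so $y_j(t)+1=x_j(t)\le d_j+L_j^1(t)$.

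For iii), note that $x_i(t)\ge d_i$ until $i$ is served. By Theorem 1 i), some optimal policy serves only nonempty queues until then. If it serves $i$ first, we are done. Otherwise apply Lemma 2 to it, and let $\kappa(t)$ maximize $B_k(t)/\mu_k$ over $k\ne i$, staying in place in a tie. (These ratios play the role of the virtual clocks of [14].) Only the count of $u(t)$ changes at step $t$, so this marker is admissible.

For $t<\tau$ the counts sum to $t+1$. Thus $k=\kappa(t)$ satisfies $B_k(t)\ge\mu_k(t+1)>\mu_kt$. No slot has been wasted, so
$$y_k(t)=d_k+A_k(t)-B_k(t)<d_k+L_k^{\mu_k}(t).$$
Since $y_k(t)$ is an integer, $y_k(t)+1\le d_k+\lceil L_k^{\mu_k}(t)\rceil$, as required. ∎

*Remark 1:* Over an infinite horizon and for $d_j\ge1$, the working condition (12)–(14) of [1] implies
$$I_i(d_i)\ge\frac{1-\beta q_i}{1-\beta}\,E\,I_j(d_j+A_j(\zeta)).$$
Indeed, its upper bound replaces $\Delta\hat c_j(x+l)$ by $(1+\hat\alpha_j(x))^l\Delta\hat c_j(x)$, which is at least as large. At states with no empty queue, Theorem 2 i) therefore contains the infinite-horizon Theorems 3, 5, 7 and 9 of [1]. It removes both the prefactor and their assumption on $\hat\alpha_j$.

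*Remark 2:* Lemma 2 of [1] gives a sharper lower bound than the one behind (1), but it follows queue $i$ for only one busy period. For quadratic costs and Poisson arrivals with $\lambda_i<1$, that bound stays finite as $\beta\to1$, while the upper bound diverges. It therefore does not give a separation uniform in $\beta$.

## IV. TIGHTNESS OF THE CONDITIONS

### A. The Two-Queue Threshold

The threshold in (8) uses only $\beta$ and the data of queue $j$. No smaller threshold of this kind is valid.

*Theorem 3:* Let $N=2$, $\beta<1$ and $n=\infty$. Fix the arrival distributions, the cost $c_j$ and a backlog $d_j\ge1$. Let $0<\nu<W_j(d_j)$ and $c_i(b)=\nu b$. Then for all sufficiently large $d_i$ we have $I_i(d_i)=\nu$, and serving $i$ is not optimal.

The proof is in Appendix D. The quantity $W_j/(1-\beta)$ is the counterpart, for this model, of the single-queue Whittle indices in [8], [9]. What Theorems 2 and 3 add is its role as a sharp threshold for an exactly optimal decision in the coupled system.

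### B. The Load Condition

*Theorem 4:* Let each $a_k$ be non-constant with a finite fourth moment, and suppose that $\rho_{-i}\ge1$ for some $i$. Take $\beta=1$, $c_i(b)=b^{3/2}$, and $c_k(b)=b^2$ for $k\ne i$. For every positive integer $K$ there are a finite horizon and a state satisfying (7) at which serving $i$ is not optimal.

The proof is in Appendix E. These costs and arrivals meet the requirements of Lemma 1 i). For them, a horizon-independent $K$ therefore exists if and only if Assumption 2 holds.

## V. APPLICATIONS IN SPECIFIC SCENARIOS

### A. Bernoulli Arrivals

If $a_j\le1$, then $L_j^1\equiv0$ and $W_j=I_j$. Theorem 2 ii) then requires no separation at all.

*Corollary 2:* For two queues with Bernoulli arrivals, it is optimal to serve a queue with the largest index whenever that queue is nonempty. This holds for all non-decreasing convex costs, horizons and discount factors allowed by Assumption 1.

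### B. Quadratic Costs and Poisson Arrivals

Let $c_k(b)=\gamma_kb^2$, and let the arrivals have finite third moments and variances $\sigma_k^2>0$. Then $I_k(x)=\gamma_k(2x+4\lambda_k-1)$ for $x\ge1$.

*Corollary 3:* In this setting, suppose that Assumption 2 holds, no queue is empty, and $I_i(d_i)\ge\nu_0$. For every horizon and discount factor, it is optimal to serve $i$ if
$$I_i(d_i)-\max_{k\ne i}I_k(d_k)\ \ge\ 2\sum_{k\ne i}\gamma_k+\frac{\big(\sum_{k\ne i}\sigma_k\sqrt{\gamma_k}\big)^2}{1-\rho_{-i}}.\tag{10}$$

*Proof:* For $\mu_k>\lambda_k$, Kingman's bound [15] gives $EL_k^{\mu_k}(t)\le\sigma_k^2/(2(\mu_k-\lambda_k))$ for all $t$. The right side of (9) is thus at most
$$\max_{k\ne i}I_k(d_k)+\sum_{k\ne i}\gamma_k\Big(2+\frac{\sigma_k^2}{\mu_k-\lambda_k}\Big).$$
Take $\mu_k-\lambda_k$ proportional to $\sigma_k\sqrt{\gamma_k}$, with sum $1-\rho_{-i}$. ∎

For two queues, with $\lambda_j<1$, the stationary mean of $L_j^1$ is $E[a_j(a_j-1)]/(2(1-\lambda_j))$. Hence for $x\ge1$,
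$$W_j(x)-I_j(x)\le\frac{\gamma_jE[a_j(a_j-1)]}{1-\lambda_j},\tag{11}$$
with equality in the limit $\beta\to1$. By Theorem 3, the order $1/(1-\rho_{-i})$ in (10) cannot be improved by a margin that is valid for every convex cost of queue $i$, already when $N=2$.

*Example 1:* Example 2 of [1] has $c_1(b)=b^2$, $c_2(b)=2b^2$, and Poisson arrivals of rates $0.5$ and $0.3$. At $\beta=0.8$, condition (1) decides nothing unless one index is more than $3.4$ times the other.

Here $I_1(x)=2x+1$ for $x\ge0$, $I_2(x)=4x+0.4$ for $x\ge1$, and $I_2(0)<1$. The stationary means of $L_1^1$ and $L_2^1$ are $1/4$ and $9/140$. For every $\beta$, therefore,
$$W_1(x)\le2x+1.5\quad(x\ge0),\qquad W_2(x)\le4x+0.66\quad(x\ge1),\qquad W_2(0)\le1.26 .$$
Let $\mathbf d\ne\mathbf 0$. If $d_1\ge2d_2$, then $d_1\ge1$ and $I_1(d_1)\ge W_2(d_2)$. If $d_1\le2d_2-1$, then $d_2\ge1$ and $I_2(d_2)\ge W_1(d_1)$.

So it is optimal to serve queue 1 when $d_1\ge2d_2$, and queue 2 otherwise. This is exactly the index rule. Its decision is optimal at every nonzero state, for all horizons and discount factors.

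## VI. DISCUSSION AND CONCLUSION

Under the load and growth conditions, the separation needed for optimality of the index decision is a fixed number of packets, however long the horizon. The load condition marks the exact boundary of this property. For two queues we also found the smallest threshold that is valid whatever the cost of the served queue.

Our conditions concern serving a nonempty queue. When the largest index belongs to an empty queue, and in some other boundary or finite-horizon cases, the conditions of [1] may apply where ours do not. The two sets of conditions can be used together. We have not determined the smallest $K$ for $N\ge3$, and we have not treated frames of several slots.

## APPENDIX - A

*Proof of Lemma 1:* For $x\ge1$,
$$I_k(x)=E\,\Delta\hat c_k(x+a_k)=E\,\Delta c_k(x+a_k+a_k'),$$
where $a_k'$ is an independent copy of $a_k$. Suppose that $f=\Delta c_k$ or $f=\Delta\hat c_k$ satisfies
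$$f(b+l)-f(b)\le G(l)[f(b)-f(b-1)]\qquad(b\ge h,\ l\ge0)\tag{A-1}$$
for some $h\ge2$. Averaging over the arrivals, and using $I_k(x-1)\ge I_k(x-h)$, then gives (3).

In case i), take $f=\Delta c_k$ and $h=3$. We have $f(b)-f(b-1)=c_k''(\xi)$ for some $\xi\in(b-2,b)$. The left side of (A-1) is a sum of $l$ values $c_k''(\xi')$ with $2/3\le\xi'/\xi\le l+3$. Thus (A-1) holds with $G(l)=C(1+l)^{p-1}$ for some constant $C$.

The Kiefer–Wolfowitz theorem [16] states that the maximum of a random walk with negative drift has a finite $p$th moment if the positive part of its increment has a finite moment of order $p+1$. Hence $EZ^p<\infty$, and so $E[ZG(Z)]<\infty$.

In case ii), $Ee^{s(a_k-\phi_k)}\le1$ for small $s>0$. The maximal inequality for non-negative supermartingales gives $P(S_k>x)\le e^{-sx}$. Therefore $E[Z^2e^{\epsilon Z}]<\infty$ for some $\epsilon>0$.

Take $f=\Delta\hat c_k$. Choose $h\geq 2$ so that, for every $k$ and for $b\ge h$, the ratio $r=f(b)/f(b-1)$ is non-increasing in $b$ and at most $e^\epsilon$. Then
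$$f(b+l)-f(b)\le(r^l-1)\,r f(b-1)\le l\,r^l(r-1)f(b-1).$$
This gives (A-1) with $G(l)=le^{\epsilon l}$. ∎

## APPENDIX - B

*Proof of Lemma 2:* We construct a second policy on the same arrivals, and mark its variables with primes.

- At step zero it serves $i$.
- At a step $1\le t<\tau$ it serves $u(t)$ if the marker stays in place, and $\kappa(t-1)$ if the marker moves.
- If $\tau<n$, it serves $\kappa(\tau-1)$ at step $\tau$, and $u(t)$ at every later step.

This policy is admissible, since past arrivals are known and the first policy can be simulated. We claim that
$$\mathbf y'(t)\le\mathbf y(t)-\mathbf e_i+\mathbf e_{\kappa(t)},\qquad t<\tau.\tag{B-1}$$
Equality holds at $t=0$. Suppose that (B-1) holds at $t-1$. Since $y_i(t-1)\ge d_i\ge1$, adding the arrivals and taking positive parts gives
$$\mathbf x'(t)\le\mathbf x(t)-\mathbf e_i+\mathbf e_{\kappa(t-1)}.$$
For $t<\tau$ the construction gives $\mathbf e_{\kappa(t-1)}-\mathbf e_{u'(t)}=\mathbf e_{\kappa(t)}-\mathbf e_{u(t)}$, which proves (B-1) at $t$. For $t=\tau<n$ we obtain $\mathbf y'(\tau)\le\mathbf y(\tau)$, and this order is preserved afterwards.

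Each $g_k$ is non-decreasing. From step $\tau$ on, the second policy therefore costs no more than the first. At a step $t<\tau$ its excess cost is at most $I_{\kappa(t)}(y_{\kappa(t)}(t)+1)-I_i(y_i(t))$, and $I_i(y_i(t))\ge I_i(d_i)$. The first policy costs $Q_n(\mathbf d,j)$ and the second at least $Q_n(\mathbf d,i)$, so (4) follows. ∎

## APPENDIX - C

*Proof of Lemma 4:* Fix $\beta$. We use induction on finite $n$, for all states and all pairs of queues at once. For $n=1$ the argument below makes no use of the induction hypothesis.

Let $i$ displace $j$ at $\mathbf d$ with level $\nu$. This level is fixed from now on, and we write $m_k=m_k(\nu)$. Consider the policy that serves $j$ first and then acts optimally, breaking ties first in favor of $i$ and then in favor of nonempty queues. Let $\tau$ be as in Lemma 2. Put $z_k(t)=z_k(\mathbf x(t),\nu)$ and $\theta(t)=\theta_i(\mathbf x(t),\nu)$.

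*Step 1: the actions before $\tau$.* Let $1\le t<\tau$ and $k=u(t)$. We claim that
$$x_k(t)\ge1\qquad\text{and}\qquad z_k(t)<\phi_k\theta(t).\tag{C-1}$$
Since $x_i(t)\ge d_i\geq 1$, a leader at $\mathbf x(t)$ exists and has index at least $\nu\ge\nu_0$. By Lemma 3 and the induction hypothesis for horizon $n-t$, the leader is at least as good as any empty queue. Some nonempty queue is therefore optimal, which gives the first inequality.

If the second inequality failed, $i$ would displace $k$ at $\mathbf x(t)$ with level $\nu$. By induction $i$ would be optimal, and the policy would have served it. This proves (C-1).

*Step 2: a bound on $\tau$.* We show that, almost surely,
$$t\le\theta(0)+R\qquad\text{for every }t<\tau.\tag{C-2}$$
This is clear if $\tau=1$. Otherwise let
$$s=\max_{1\le t<\tau}\,(t+\theta(t)),$$
and let $t^*$ attain the maximum. Let $M_k(t)$ count the steps among $1,\dots,t-1$ allocated to $k$. For $1\le t<\tau$, none of these steps is wasted, by (C-1). Hence
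$$x_k(t)\le d_k+A_k(t)-M_k(t)\le d_k+\phi_kt+S_k-M_k(t).$$
For $k\ne i$ with $m_k<\infty$, this can be written as
$$M_k(t)+\phi_k(s-t)-z_k(t)\le\phi_ks-z_k(0)+S_k.\tag{C-3}$$
We claim that for every $k\ne i$,
$$M_k(t^*)+[\phi_k\theta(t^*)-z_k(t^*)]^+\le[\phi_ks-z_k(0)]^++S_k+1.\tag{C-4}$$
There are three cases.

- If $m_k=\infty$, then $M_k(t^*)=0$ by (C-1), and the left side is zero.
- If $m_k<\infty$ and the bracket on the left is positive, apply (C-3) at $t^*$, where $s-t^*=\theta(t^*)$.
- If $m_k<\infty$ and that bracket is zero, we may assume $M_k(t^*)\ge1$. Let $t$ be the last step among $1,\dots,t^*-1$ allocated to $k$. By (C-1) and the choice of $s$, we have $z_k(t)<\phi_k\theta(t)\le\phi_k(s-t)$. Then (C-3) at $t$ gives $M_k(t^*)-1=M_k(t)\le\phi_ks-z_k(0)+S_k$.

Now sum (C-4) over $k\ne i$. The counts add up to $t^*-1$. By the definition of $\theta$, the brackets on the left add up to $\theta(t^*)$. Thus
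$$s-1\le F_i(s;\mathbf d,\nu)+s+\sum_{k\ne i}S_k+N-1,$$
so that $F_i(s;\mathbf d,\nu)\ge-\delta R$. The function $F_i(\cdot\,;\mathbf d,\nu)$ vanishes at $\theta(0)$ and has slopes at most $-\delta$. Hence $s\le\theta(0)+R$, which proves (C-2).

*Step 3: the cost comparison.* Apply Lemma 2 with the marker fixed at $j$. If $m_j=\infty$, every term of (4) is non-positive and we are done. Otherwise $I_j(m_j)\le\nu\le I_i(d_i)$ and $m_j\ge K\ge h$. Put
$$\Gamma=I_j(m_j)-I_j(m_j-h)\ge0 .$$
Since $z_j(0)\ge0$, we have $d_j\le m_j-w\le m_j-h$. The term $t=0$ of (4) is therefore at most $-\Gamma$.

For any $t<\tau$, the inequalities $z_j(0)\ge\phi_j\theta(0)$ and $\phi_jR+S_j+1\le Z$ give
$$y_j(t)+1\le d_j+\phi_jt+S_j+1\le m_j-w+Z-\phi_j\big(\theta(0)+R-t\big).\tag{C-5}$$
A term of (4) can be positive only if $y_j(t)+1>m_j$. By (C-2) and (C-5), this requires
$$0\le\theta(0)+R-t<(Z-w)/\phi_j .$$
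There are no such steps if $Z\le w$, and at most $1+Z/\phi_j\le2Z/\phi_j$ otherwise. Each contributes at most $I_j(m_j+Z)-I_j(m_j)$, which is at most $G(Z)\Gamma$ by (3). Using (5),
$$Q_n(\mathbf d,i)-Q_n(\mathbf d,j)\le\Gamma\Big(-1+\frac2{\phi_j}E\big[ZG(Z)\mathbf 1\{Z>w\}\big]\Big)\le0 .$$
This completes the induction. Definition 1 does not involve $n$, so the infinite horizon follows by taking limits. ∎

## APPENDIX - D

*Proof of Theorem 3:* Clearly $I_i(d_i)=\nu$ for $d_i\ge1$. Under any policy, $x_i(t+1)$ equals
$$d_i+A_i(t+1)-(t+1)+B_j(t)$$
plus the number of slots wasted on $i$ so far. That number is at most $[t+1-d_i]^+$. Its discounted cost tends to zero as $d_i\to\infty$, uniformly over policies.

Up to this error and a policy-independent term, the cost of queue $i$ is a charge of $\beta^t\eta$ for each step $t$ allocated to $j$, where $\eta=\nu/(1-\beta)$. The resulting single-queue problem has a finite value function $v$ satisfying
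$$v(x)=\min\{H(x),\ \eta+H(x-1)\},\qquad H(y)=g_j(y)+\beta E\,v([y+a_j]^+).$$
Write $D=\Delta H$ and $m=d_j$. Then $Q_\infty(\mathbf d,i)-Q_\infty(\mathbf d,j)\to D(m)-\eta$ as $d_i\to\infty$. It remains to prove $D(m)>\eta$.

For $x\ge1$,
$$\Delta v(x)=\min(D(x),\eta)+[D(x-1)-\eta]^+.\tag{D-1}$$
Applied along value iteration from zero, this identity shows that $v$ and $H$ are non-decreasing and convex. So $D$ is non-negative and non-decreasing, and (D-1) gives $\Delta v(x)\ge D(x-1)$.

Suppose that $D(m)\le\eta$. Then (D-1) also gives $\Delta v(m)=D(m)$. Hence $\Delta v(m+l)\ge D(m+[l-1]^+)$ for all $l\ge0$, and
$$D(m+l)=I_j(m+l)+\beta E\,\Delta v(m+l+a_j)\ge I_j(m+l)+\beta E\,D\big(m+[l+a_j-1]^+\big).$$
Iterating from $l=0$ and dropping the non-negative remainder yields
$$D(m)\ge\sum_{t\ge0}\beta^tE\,I_j(m+L_j^1(t))=\frac{W_j(m)}{1-\beta}>\eta,$$
a contradiction. ∎

## APPENDIX - E

*Proof of Theorem 4:* Put $r=N-1$ and $\Lambda=K+2\rho$.

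*Step 1: reduction to a quadratic problem.* Let $d_k=m$ for $k\ne i$, and let $d_i$ be the least integer with $I_i(d_i)\ge2(m+\Lambda)$. The index $I_i$ is unbounded and its increments tend to zero. As $m\to\infty$, therefore, $d_i\to\infty$ and $I_i(d_i)-2(m+\Lambda)\to0$. Since $I_k(m+K)=2(m+K)+4\lambda_k-1$ for $k\neq i$, condition (7) holds for large $m$.

Fix $n$, and take $m$ so large that all $d_k\ge n$. No slot can then be wasted, so $\sum_ky_k(t)$ does not depend on the policy. For $k\ne i$, the cost $g_k(y_k)$ is $(y_k+2\lambda_k)^2$ plus a constant. For queue $i$,
$$\big|g_i(y_i)-g_i(d_i)-2(m+\Lambda)(y_i-d_i)\big|\le\epsilon_m\big(1+n+A_i(n)\big)^2,$$
where $\epsilon_m\to0$. Eliminate $y_i$ using the policy-independent sum, and complete the squares. The cost (2) becomes a policy-independent term, plus an error tending to zero uniformly over policies, plus
$$J=\sum_{t<n}E|\mathbf v(t)|^2,\qquad v_k(t)=2\lambda_k-\Lambda+A_k(t)-B_k(t)\quad(k\ne i).$$
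Here $|\cdot|$ is the Euclidean norm on $\mathbb R^r$.

Regard policies as possibly randomized functions of past arrivals. Then $J$ does not involve $m$, and its minimum for each first action is attained. It suffices to show that, for large $n$, no minimizer of $J$ starts with $i$. Suppose instead that one does, for arbitrarily large $n$. Constants below do not depend on $n$.

*Step 2: a lower bound for this minimizer.* Write
$$Y(t)=\sum_{k\ne i}v_k(t)=b_0+X(t)+B_i(t),\qquad X(t)=\sum_{k\ne i}A_k(t)-t,$$
where $b_0=2\rho_{-i}-r\Lambda-1$. Changing only the first action from $i$ to $k$ changes $J$ by $\sum_{t<n}E[1-2v_k(t)]$, which must be non-negative. Summing over $k$ gives
$$\sum_{t<n}EY(t)\le rn/2.\tag{E-1}$$
If $\rho_{-i}>1$, then $EY(t)\ge b_0+(\rho_{-i}-1)t$, and (E-1) fails for large $n$.

Assume from now on that $\rho_{-i}=1$. Then $X$ is a centered random walk with step variance $\sigma^2>0$, and (E-1) gives $\sum_{t<n}EB_i(t)=O(n)$. We have
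$$Y(t)^2\ge X(t)^2\,\mathbf 1\{|X(t)|\le n^{3/4}\}-2n^{3/4}\,|b_0+B_i(t)| .$$
Since $EX(t)^4=O(n^2)$ for $t<n$, the indicator lowers $EX(t)^2$ by $O(n^{1/2})$. As $|\mathbf v|^2\ge Y^2/r$, we obtain
$$J\ge\frac{\sigma^2n^2}{2r}-O(n^{7/4}).\tag{E-2}$$

*Step 3: a better policy.* Let $\tilde{\mathbf v}(t)$ be the vector $\mathbf v(t)$ before the allocation at step $t$ is subtracted. Put $\varepsilon=\frac12\min_{k\ne i}\lambda_k>0$ and $t_0=\lfloor n/2\rfloor$.

The new policy serves a queue with the largest coordinate of $\tilde{\mathbf v}(t)$, with one exception. If $X(t_0)\le-\sqrt n$, each of the $\lfloor\sqrt n\rfloor$ steps starting at $t_0$ is given to $i$ independently with probability $\varepsilon$.

Under this policy $B_i(t)\le\sqrt n$, and $B_i(t)$ is independent of the increments of $X$ after $t_0$. It vanishes unless $t\ge t_0$ and $X(t_0)\le-\sqrt n$. Hence
$$E\big(X(t)+B_i(t)\big)^2\le\sigma^2t-\sqrt n\,EB_i(t).$$
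By the central limit theorem, $P(X(t_0)\le-\sqrt n)$ has a positive limit. So $EB_i(t)$ is at least a positive multiple of $\sqrt n$ for $t\ge t_0+\sqrt n$. The shift $b_0$ contributes $O(n^{3/2})$ in total. Thus, for some $c>0$ and all large $n$,
$$\sum_{t<n}EY(t)^2\le(\sigma^2/2-c)\,n^2.\tag{E-3}$$

It remains to bound the component of $\mathbf v$ orthogonal to $(1,\dots,1)$. We use a drift estimate of the kind used for state-space collapse in [17]. Let $\boldsymbol\xi(t)$ be the projection of $\tilde{\mathbf v}(t)$ onto the vectors with zero sum, and let $\boldsymbol\chi=\boldsymbol\xi(t+1)-\boldsymbol\xi(t)$. Given the past, the largest coordinate is served with probability at least $1-\varepsilon$. Since $\sum_{k\ne i}\lambda_k=1$ and $\min_k\xi_k\le0\le\max_k\xi_k$,
$$E[\langle\boldsymbol\xi,\boldsymbol\chi\rangle\mid\text{past}]\le\sum_{k\ne i}\lambda_k\xi_k-(1-\varepsilon)\max_k\xi_k\le-\varepsilon\big(\max_k\xi_k-\min_k\xi_k\big)\le-\frac{\varepsilon|\boldsymbol\xi|}{\sqrt r}.$$
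Taylor's theorem gives
$$|\boldsymbol\xi+\boldsymbol\chi|^3\le|\boldsymbol\xi|^3+3|\boldsymbol\xi|\langle\boldsymbol\xi,\boldsymbol\chi\rangle+3(|\boldsymbol\xi|+|\boldsymbol\chi|)|\boldsymbol\chi|^2 .$$
The conditional third moments of $\boldsymbol\chi$ are bounded. The drift of $|\boldsymbol\xi|^3$ is therefore at most $C-c'|\boldsymbol\xi|^2$, for constants $C$ and $c'>0$. Summing over $t$ gives $\sum_{t<n}E|\boldsymbol\xi(t)|^2=O(n)$.

Finally, $|\mathbf v(t)|^2\le Y(t)^2/r+(|\boldsymbol\xi(t)|+1)^2$. By (E-3), the new policy has
$$J\le(\sigma^2/2-c)\,n^2/r+O(n).$$
For large $n$ this is below the bound (E-2) for the supposed minimizer, a contradiction. ∎
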